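# Proving Convergence of the Neural Net Estimator Using Elementary Tools

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neural Net Estimator (NNE) of Wei and Jiang (2021) is trained on simulations to map data moments into structural parameters. Their main theorem identifies its limit as the number of simulations grows. Depending on the loss, the limit is the posterior mean, the posterior mean and covariance, or the member of a density family closest to the posterior. The theorem concerns slowly growing single-hidden-layer nets that nearly minimize the training loss, under compactness, continuity, and identification conditions. This paper gives a shorter proof under the same or weaker conditions. The proof compares finitely many fixed nets directly with the target function, and one pointwise inequality handles all the likelihood-based losses. Beyond basic analysis and probability, it cites only the Stone–Weierstrass theorem and Hoeffding's inequality. Every property of neural nets that it uses is proved.

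**Keywords**: neural networks, structural estimation, simulation-based inference, consistency, elementary proofs.

# 1 Introduction

Many structural models in marketing and economics are easy to simulate but hard to estimate. One response is to simulate many datasets under known parameter values and train a neural net to recover those values. Wei and Jiang (2021, hereafter WJ) develop this idea as the Neural Net Estimator. They show that, under regularity conditions, the trained net converges to features of the posterior distribution of the parameters given the data moments.

This paper simplifies the proof of that result, which consists of WJ's Propositions 1–3 and the lemma behind them. WJ treat NNE as a sieve estimator and check five conditions for sieve consistency. They take the two hardest, the approximation power of neural nets and a uniform law of large numbers, from the literature. They then verify an identification condition for each loss function in turn.

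Our argument is direct. Some fixed net is uniformly close to the target function. So on every training set, a well-trained net fits almost as well as the target does. A fixed net that is far from the target fits this well only with probability exponentially small in the training size $L$. After rounding the weights, there are only $e^{o(L)}$ nets to consider. Hence, with high probability, no far net fits well enough to be the trained one.

The next section states the results, and the appendix proves them. We keep WJ's class of nets, their compact parameter and moment spaces, and their continuity and identification conditions. We also keep their allowance for inexact training. The proof covers their suggested growth rates, namely width proportional to $\sqrt L$ and weight bound proportional to $\log L$, for any Lipschitz or monotone continuous sigmoid. It does not need a differentiable loss, and it also applies to the rectifier activation used in WJ's simulations. Section 3 compares the two proofs.

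This paper relates to the literature on the consistency of neural net regression (White, 1990; Barron, 1994; Lugosi and Zeger, 1995; Shen et al., 2023), which treats losses such as the squared error. It also relates to recent theory for simulation-trained estimators. Rödder et al. (2025) study the squared loss, using a universal approximation theorem and a robustness bound. Zhu and Zhang (2026) give a short argument for neural posterior densities. They fix a compact weight space, assume the approximation property, and invoke a uniform law of large numbers. The only proof we know of WJ's full result is their own, whose route is retained in Wei and Jiang (2025).

The devices we use are classical, and our contribution is to assemble them into a short, complete proof. Comparing finitely many alternatives with the truth goes back to Wald (1949). Placing weights on a grid is standard (White, 1990; Barron, 1994). The approximation step follows the Stone–Weierstrass and staircase approach of Hornik et al. (1989), with exponentials as in Telgarsky (2021). The pointwise inequality is the device familiar from Korovkin's theorem, and it is related to self-calibration in Steinwart (2007).

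# 2 Learning the posterior from simulations

We first describe the estimator. We then state its limits, numbering the propositions as WJ do.

## 2.1 Neural net estimation

A prior and a structural model determine a joint distribution $P$ of the parameters $\theta\in\Theta\subset\mathbb R^p$ and the data moments $m\in\mathbb R^r$. The training set $\{\theta^{(\ell)},m^{(\ell)}\}_{\ell=1}^L$ is drawn i.i.d. from $P$. Conditional quantities refer to a fixed version of the posterior $P(\theta|m)$.

Throughout, $\Theta$ and the support $\mathcal M$ of $m$ are compact. WJ assume this in the lemma on which all their propositions rest. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\mathbb E|f(m)|^2$.

Given a compact output set $\Delta\subset\mathbb R^d$, let $\mathcal F$ be the set of continuous maps from $\mathcal M$ to $\Delta$. A *net* of width $q$ is a map with coordinates

$$f_k(m)=w_{1k0}+\sum_{j=1}^q w_{1kj}\,\psi\Big(w_{0j0}+\sum_{i=1}^r w_{0ji}m_i\Big).$$

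The activation $\psi$ is either a *sigmoid*, meaning a continuous function with distinct finite limits at $\pm\infty$, or the rectifier $\max(t,0)$. Let $\mathcal F(q,b)$ consist of the nets of width $q$ in $\mathcal F$ that satisfy

$$\sum_{j=0}^q|w_{1kj}|\le b\ \text{ for all }k,\qquad \sum_{j=1}^q\sum_{i=0}^r|w_{0ji}|\le qb. \tag{1}$$

Training takes place in $\mathcal F_L=\mathcal F(q_L,b_L)$, where $q_L,b_L\to\infty$ slowly in the following sense.

> **(G)** For each $\eta>0$, the class $\mathcal F_L$ can be split into $e^{o(L)}$ groups such that two nets in the same group differ by at most $\eta$ at every $m\in\mathcal M$.

This is the meaning that slow growth has in WJ's proof, where it appears as a covering condition in the sup norm. Appendix A.1 shows that (G) holds for any of our activations when $q_L$ and $b_L$ diverge slowly enough. For a Lipschitz activation, such as the logistic function or the rectifier, it holds whenever

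$$q_L\log(q_Lb_L)=o(L). \tag{2}$$

In particular, (2) allows $q_L\propto\sqrt L$ and $b_L\propto\log L$. WJ's proof uses bounded derivatives, so the Lipschitz case is the relevant one. For completeness, Appendix A.3 covers these rates for monotone sigmoids of unbounded slope.

An individual loss $h:\Theta\times\Delta\to\mathbb R$ defines the training loss and the population loss,

$$C(f)=L^{-1}\sum_{\ell=1}^L h\big(\theta^{(\ell)},f(m^{(\ell)})\big),\qquad Q(f)=\mathbb E\,h\big(\theta,f(m)\big).$$

The trained net is any random element $\widehat f_L\in\mathcal F_L$ whose optimization error

$$e_L=C(\widehat f_L)-\inf_{f\in\mathcal F_L}C(f)$$

tends to zero in probability. The assumptions of this subsection are maintained in the propositions and lemmas below.

## 2.2 Learning the posterior mean

The population loss is an average over $m$, so it is minimized by choosing the best output for each $m$ separately. Under the squared error, the best output is the posterior mean. We therefore expect the trained net to approach it.

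**Proposition 1.** *Let $h(\theta,\gamma)=|\theta-\gamma|^2$, and let the interior of $\Delta$ contain the convex hull of $\Theta$. If $\mathbb E(\theta|m)$ is continuous in $m$, then $\|\widehat f_L-\mathbb E(\theta|m)\|\to0$ in probability.* □

The limit is taken in the number of simulations. The size of each simulated dataset stays fixed and enters only through $P$.

## 2.3 Learning dispersion and densities

To measure accuracy, the net outputs a vector $\mu$ together with the free entries of a positive definite matrix $V$. The loss is

$$h\big(\theta,(\mu,V)\big)=\log\det V+(\theta-\mu)'V^{-1}(\theta-\mu). \tag{3}$$

Because (3) is quadratic in $\theta$, its conditional expectation involves only the first two posterior moments. The posterior need not be normal.

**Proposition 2.** *Let the loss be (3), and let $\mu^*(m)=\mathbb E(\theta|m)$. Consider either of two cases:*

*(i) $V$ is diagonal, and $V^*(m)$ is the diagonal matrix of the variances $\mathrm{Var}(\theta_k|m)$;*

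*(ii) $V$ is a full covariance matrix, and $V^*(m)=\mathrm{Cov}(\theta|m)$.*

*Suppose $f^*=(\mu^*,V^*)$ is continuous and every $V^*(m)$ is positive definite. Let $\Delta$ be any compact set of admissible pairs $(\mu,V)$ whose interior contains $f^*(\mathcal M)$. Then $\|\widehat f_L-f^*\|\to0$ in probability.* □

Such a $\Delta$ exists because $f^*(\mathcal M)$ is compact and the admissible pairs form an open set. WJ's choices of $\Delta$ are of this kind.

More generally, the net may output the parameter $\gamma\in\Gamma$ of a density $\phi(\theta;\gamma)$. The best output then minimizes the Kullback–Leibler divergence $\mathcal{KL}$.

**Proposition 3.** *Let $h=-\log\phi$ and $\Delta=\Gamma$. Suppose: (i) $\Gamma$ is compact; (ii) $\phi$ is positive and continuous on $\Theta\times\Gamma$; (iii) $\mathbb E[\log\phi(\theta;\gamma)|m]$ is continuous in $(\gamma,m)$; (iv) for every $m$, the divergence $\mathcal{KL}[P(\theta|m)\,\|\,\phi(\theta;\gamma)]$ has exactly one minimizer $f^*(m)$ in $\Gamma$, and this minimizer is an interior point. Then $\|\widehat f_L-f^*\|\to0$ in probability.* □

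The family $\phi$ need not contain the posterior. WJ additionally require $\phi$ to be continuously differentiable.

# 3 Comparison to the existing proof

Table 1 lists the tasks in WJ's proof and what becomes of each.

**Table 1: Components of the Two Proofs**

| Task | WJ | This paper |
|---|---|---|
| Nets approximate the target | Cited from Hornik et al. (1989) and White (1990) | Proved by the staircase (4) |
| Control of sampling error | Uniform law cited from Chen (2007), with three subconditions to check | One use of Hoeffding's inequality, after (5) |
| Explicit growth rates | Cited from White (1989) | Proved by counting grid cells |
| Compactness of $\mathcal F_L$ | Arzelà–Ascoli theorem | Not needed |
| Continuity of $Q$ in the 2-norm | Lipschitz loss and Jensen's inequality | Not needed |
| Identification in Propositions 2 and 3 | Three verifications, using Berge's theorem and a lower bound on the probability of a set | One inequality, (7) |

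Three things account for the savings. First, the comparison between the trained net and the target is deterministic, so only one probability needs bounding. Second, we only sort the nets into finitely many groups, so the topology of the function space plays no role. Third, we establish identification for individual outputs and then integrate, which avoids studying the set where two functions differ.

The grouping in (G) is still a covering argument, but here it is carried out in a few lines rather than cited.

# 4 Conclusion

In WJ's setting, the convergence of NNE follows from a staircase approximation, a count of rounded nets, and a pointwise inequality for the expected loss.

Like the original theorem, our result takes near-minimization of the training loss as given. It also gives no rate of convergence. A rate would require quantitative assumptions on the smoothness of the target and the curvature of the expected loss.

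# A Appendix

## A.1 Neural net size

We verify the two claims about (G) made in Section 2.1. In both cases, we fix for each net a weight vector satisfying (1), and group nets by the grid cell containing that vector.

**Lipschitz activations.** Let $q,b\ge1$. A net in $\mathcal F(q,b)$ has $W=q(r+1)+d(q+1)$ weights, all in $[-qb,qb]$. A grid of mesh $s=(qb)^{-3}$ has at most $(3q^4b^4)^W$ cells. Under (2), this number is $e^{o(L)}$.

Since $\mathcal M$ is bounded and $\psi$ is Lipschitz, each hidden unit has size $O(qb)$ and changes by $O(s)$ within a cell. The constants do not depend on $q$, $b$, or $m$. Changing first the output weights and then the hidden units, we see that two nets in one cell differ by at most

$$(q+1)\,s\cdot O(qb)+b\cdot O(s)=O(1/q).$$

This tends to zero, so (G) holds.

**Continuous activations.** On a compact set of weights, the output of a net is uniformly continuous in the weights and $m$. So a fine grid splits $\mathcal F(n,n)$ into finitely many groups, say $K_n$, within which nets differ by at most $1/n$. For large $L$, let $n_L$ be the largest $n\le L$ with $K_n\le L$. Then $n_L\to\infty$. If $q_L,b_L\le n_L$, adding units with zero weights shows that $\mathcal F_L\subseteq\mathcal F(n_L,n_L)$, so (G) holds.

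## A.2 Proofs

We use two standard results.

- **Stone–Weierstrass theorem** (Rudin, 1976, Theorem 7.32). An algebra of continuous real functions on a compact set that contains the constants and separates points is uniformly dense in the continuous real functions on that set.
- **Hoeffding's inequality** (Hoeffding, 1963). Let $\bar X$ be the average of $L$ independent variables, each taking values in an interval of length $R$. For $\delta>0$, each of $\Pr(\bar X\le\mathbb E\bar X-\delta)$ and $\Pr(\bar X\ge\mathbb E\bar X+\delta)$ is at most $\exp(-2L\delta^2/R^2)$.

The first lemma is WJ's Lemma 1, with differentiability of $h$ weakened to continuity.

**Lemma 1.** *Let $h$ be continuous, and let $f^*\in\mathcal F$ take values in the interior of $\Delta$. Suppose $f^*$ is **separated**, meaning that for every $\epsilon>0$,*

$$\inf\{Q(f):f\in\mathcal F,\ \|f-f^*\|\ge\epsilon\}>Q(f^*).$$

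*Then $\|\widehat f_L-f^*\|\to0$ in probability.* □

*Proof of Lemma 1.* **Step 1: nets approximate $f^*$ uniformly.** We may treat each coordinate separately and then pool the hidden units. The uniform limits on $\mathcal M$ of scalar nets, of any width and weights, form a closed linear space. The functions $e^{a'm}$, $a\in\mathbb R^r$, span an algebra that contains the constants and separates points. By Stone–Weierstrass, it suffices to approximate $e^t$, where $t=a'm$.

We may assume that $\psi$ is a sigmoid with limits $0$ at $-\infty$ and $1$ at $+\infty$. Indeed, an affine rescaling of $\psi$ is absorbed by the output weights, and for the rectifier we can use $\psi(t)-\psi(t-1)$.

Fix $s>0$ and an integer $J$ with $Js\ge\max_{\mathcal M}e^{a'm}$. Put $t_j=\log(js)$. The staircase

$$s\sum_{j=1}^J\mathbb I\{t\ge t_j\}=s\lfloor e^t/s\rfloor$$

is within $s$ of $e^t$. Choose $\rho>0$ so that the intervals $(t_j-\rho,t_j+\rho)$ are disjoint. Then choose $\lambda$ so that $|\psi(\lambda u)-\mathbb I\{u\ge0\}|\le1/J$ whenever $|u|\ge\rho$. Each $t$ lies in at most one of the intervals, and the corresponding term has error at most $1+\sup|\psi|$. Hence

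$$\Big|\,s\sum_{j=1}^J\psi\big(\lambda(t-t_j)\big)-e^t\Big|\le(3+\sup|\psi|)\,s. \tag{4}$$

The sum in (4) is a net in $m$, and $s$ is arbitrary.

**Step 2: the trained net is close to $f^*$.** Fix $\epsilon>0$, and call $f\in\mathcal F$ *far* if $\|f-f^*\|\ge\epsilon$. By separation, there is $\delta>0$ such that $Q(f)\ge Q(f^*)+4\delta$ for every far $f$. By compactness, there is $\eta>0$ such that:

- $|h(\theta,\gamma)-h(\theta,\tilde\gamma)|\le\delta$ for all $\theta\in\Theta$ and all $\gamma,\tilde\gamma\in\Delta$ with $|\gamma-\tilde\gamma|\le\eta$;
- every point within $\eta$ of $f^*(\mathcal M)$ lies in $\Delta$.

Step 1 gives a fixed net $g$ within $\eta$ of $f^*$ everywhere. It takes values in $\Delta$, so $g\in\mathcal F_L$ for all large $L$.

Use (G) with this $\eta$ to split $\mathcal F_L$ into $N_L=e^{o(L)}$ groups. From each group that contains a far net, choose one far net as its *delegate*. These choices do not depend on the training set. If $\widehat f_L$ is far and $e_L\le\delta$, then the delegate $f$ of its group satisfies

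$$C(f)\ \le\ C(\widehat f_L)+\delta\ \le\ C(g)+2\delta\ \le\ C(f^*)+3\delta. \tag{5}$$

Let $B>0$ bound $|h|$. For a fixed delegate $f$, the difference $C(f)-C(f^*)$ is an average of $L$ i.i.d. terms in $[-2B,2B]$ with mean at least $4\delta$. By Hoeffding's inequality, it is at most $3\delta$ with probability at most $\exp(-L\delta^2/(8B^2))$. Summing over the delegates gives, for large $L$,

$$\Pr\big(\|\widehat f_L-f^*\|\ge\epsilon\big)\le\Pr(e_L>\delta)+N_L\exp\Big(-\frac{L\delta^2}{8B^2}\Big). \tag{6}$$

Both terms tend to zero. □

The second lemma shows that separation follows from uniqueness of the best output.

**Lemma 2.** *Let $h$ be continuous. Suppose $H(\gamma,m)=\mathbb E[h(\theta,\gamma)|m]$ is continuous on $\Delta\times\mathcal M$ and has, for each $m$, exactly one minimizer $f^*(m)\in\Delta$. Then $f^*$ is continuous and separated.* □

*Proof of Lemma 2.* Let $m_n\to m$, and let $\gamma$ be a subsequential limit of $f^*(m_n)$. Passing to the limit in $H(f^*(m_n),m_n)\le H(f^*(m),m_n)$ shows that $\gamma$ minimizes $H(\cdot,m)$. Thus $\gamma=f^*(m)$. Since $\Delta$ is compact, $f^*$ is continuous.

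Fix $\epsilon>0$. On the compact set of pairs $(\gamma,m)$ with $|\gamma-f^*(m)|^2\ge\epsilon^2/2$, the function $H(\gamma,m)-H(f^*(m),m)$ is continuous and positive, hence bounded away from zero. Since $\Delta$ is bounded, there is $c>0$ such that on this set

$$H(\gamma,m)-H(f^*(m),m)\ \ge\ c\,\big(|\gamma-f^*(m)|^2-\epsilon^2/2\big). \tag{7}$$

Off this set, the left side is nonnegative and the right side is negative. So (7) holds everywhere. Substituting $\gamma=f(m)$ and taking expectations gives

$$Q(f)-Q(f^*)\ge c\,\big(\|f-f^*\|^2-\epsilon^2/2\big).$$

The right side is at least $c\epsilon^2/2$ when $\|f-f^*\|\ge\epsilon$. □

*Proof of Proposition 1.* The target $f^*=\mathbb E(\theta|m)$ is continuous and takes values in the convex hull of $\Theta$. Expanding the square gives $Q(f)-Q(f^*)=\|f-f^*\|^2$. So $f^*$ is separated, and Lemma 1 applies. □

*Proof of Proposition 2.* In both cases,

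$$H\big((\mu,V),m\big)=\log\det V+\operatorname{tr}(V^{-1}V^*)+(\mu-\mu^*)'V^{-1}(\mu-\mu^*),$$

with $\mu^*$ and $V^*$ evaluated at $m$. In case (i), this holds because the trace against a diagonal $V^{-1}$ involves only the diagonal of $\mathrm{Cov}(\theta|m)$. Thus $H$ is continuous.

Let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of the symmetric matrix $V^{-1/2}V^*V^{-1/2}$. Then

$$H\big((\mu,V),m\big)-H\big(f^*(m),m\big)=\sum_{k=1}^p(\lambda_k-1-\log\lambda_k)+(\mu-\mu^*)'V^{-1}(\mu-\mu^*).$$

Every term is nonnegative. They all vanish only if $\mu=\mu^*$ and every $\lambda_k=1$, which means $V=V^*$. So $f^*(m)$ is the unique minimizer. Apply Lemma 2 and then Lemma 1. □

*Proof of Proposition 3.* The loss $h$ is continuous and bounded by (i) and (ii), and $H$ is continuous by (iii). Fix $m$. Since $\log\phi$ is bounded, the divergence is either infinite for every $\gamma$, or equal to $H(\gamma,m)$ plus a finite term that does not depend on $\gamma$. Condition (iv) excludes the first case. So the interior point $f^*(m)$ is the unique minimizer of $H(\cdot,m)$. Apply Lemma 2 and then Lemma 1. □

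WJ also estimate the posterior variance with a second net $\widetilde f_L$, trained as in Proposition 1 to predict the elementwise square $\theta^2$. Their result for this estimator follows from Proposition 1 by the same short deduction that they use.

**Proposition 4.** *In the setting of Proposition 1, suppose $\mathrm{Var}(\theta|m)$ is also continuous. Then $\|\widetilde f_L-\widehat f_L^{\,2}-\mathrm{Var}(\theta|m)\|\to0$ in probability.* □

*Proof of Proposition 4.* The function $\mathbb E(\theta^2|m)=\mathrm{Var}(\theta|m)+\mathbb E(\theta|m)^2$ is continuous. Proposition 1, applied to the pairs $(\theta^2,m)$, shows that $\widetilde f_L$ converges to it. Squaring is Lipschitz on the bounded set $\Delta$, so $\widehat f_L^{\,2}$ converges to $\mathbb E(\theta|m)^2$. Subtracting gives the claim. □

## A.3 Sigmoids of unbounded slope

Nothing above depends on this subsection. We show that for a monotone sigmoid, Lemma 1 and hence all four propositions remain true when (G) is replaced by $q_L\log(Lb_L)=o(L)$, still with $q_L,b_L\to\infty$. We use the two-sample device of Vapnik and Chervonenkis (1971). Lugosi and Zeger (1995) treat monotone sigmoids by related methods.

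Let $C'$ be the average loss on $L$ fresh draws from $P$. Step 1 of Lemma 1 gives $C(\widehat f_L)\le C(f^*)+e_L+o(1)$. Hoeffding's inequality gives $C(f^*)=Q(f^*)+o_p(1)$. Applied conditionally on $\widehat f_L$, it also gives $C'(\widehat f_L)=Q(\widehat f_L)+o_p(1)$. By separation, it now suffices to prove

$$\sup_{f\in\mathcal F_L}\,[C'(f)-C(f)]\le o_p(1). \tag{8}$$

Condition on the $L$ unordered pairs formed by the $\ell$th training draw and the $\ell$th fresh draw. Independent fair coins then decide which member of each pair is used for training.

Write $q=q_L$ and $b=b_L$, and cut the range of $\psi$ into $J=\lceil Lb\rceil$ equal intervals. The *pattern* of a hidden unit records the interval containing its value at each of the $2L$ inputs. By monotonicity, the pattern is determined by the signs of at most $2LJ$ affine functions of the unit's $r+1$ weights.

Let $S(n,k)$ be the largest number of sign vectors in $\{-,0,+\}^n$ that $n$ affine functions on $\mathbb R^k$ can produce. Sign classes are convex. So a new nonconstant function splits only the classes that meet its zero hyperplane, each into at most three parts. Thus

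$$S(n,k)\le S(n-1,k)+2S(n-1,k-1).$$

Induction from $S(0,k)=S(n,0)=1$ gives $S(n,k)\le(2n+1)^k$. Each unit therefore has at most $(4LJ+1)^{r+1}$ patterns.

Group the nets by the patterns of their units and by the cell of their output weights in a grid of mesh $1/(Lq)$. Since $q\le L$ eventually, there are $\exp\{O(q\log(Lb))\}=e^{o(L)}$ groups. Within a group, nets differ by $O(1/L)$ at all $2L$ inputs, so their values of $C'-C$ differ by $o(1)$ uniformly.

Choose one delegate from each group before the coins are tossed. For a delegate $f$, the difference $C'(f)-C(f)$ is an average of independent mean-zero terms in $[-2B,2B]$. Hoeffding's inequality, summed over the delegates as in (6), gives (8). □
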